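# Counting Decides the Identifiability of Noisy Partial Labelers to Within One Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial labeling function (PLF) is a weak supervision source that votes for a set of classes. Yu, Ding and Bach (2022) introduced a label model for noisy PLFs. They proved it generically identifiable when the PLFs split into three groups, two of which can each single out every class. We determine when this model is identifiable, for every collection of PLFs and to within one labeler. We give a counting condition on the codomains that is necessary for identifiability and becomes sufficient once any one further PLF is added. The condition can be tested in randomized polynomial time. When the codomains have bounded size, an exponentially small relative margin in the count can replace the extra PLF. For arbitrary codomains, no constant-factor margin can. Our criterion also certifies models whose unrestricted latent class counterparts have more parameters than observable probabilities.

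## 1 INTRODUCTION

Programmatic weak supervision builds training labels from the votes of imperfect heuristics (Ratner et al., 2016). A label model weights those votes by accuracies that must be estimated without true labels. This is possible only if the distribution of the votes determines the accuracies. Yu, Ding and Bach (2022) extended the approach to *partial labeling functions* (PLFs), such as an attribute detector that votes for all classes having the detected attribute. Their Theorem 1 guarantees generic identifiability under a *tripartition condition*. The PLFs must split into three nonempty groups so that, in each of the first two, every singleton class is an intersection of possible outputs.

This condition can be far from necessary. Suppose the classes are all combinations of eleven four-valued attributes, and we have a detector for each attribute. How many additional yes/no detectors are needed? The tripartition condition requires at least 23. We show that any five suffice and that three never do.

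A sharp answer is difficult for two reasons. The conditional distribution of each class is confined to a line that depends on the class, so the mixture components range over different varieties. In addition, a model can have many more observable probabilities than parameters and still have a continuum of solutions. General theorems on latent class models do not settle the question. In the example above, with five yes/no detectors, the unrestricted latent class model is not identifiable.

We make three contributions. First, we give a counting condition that is necessary for identifiability and is sufficient after adding one arbitrary PLF (Theorem 1). Along any sequence of PLFs, this decides every prefix but one. Second, we show that the count is asymptotically exact, with no extra PLF, when the codomains are not too large (Theorem 2). Third, we construct nonidentifiable collections of $n$ PLFs that pass the count with a factor $n/5$ to spare (Proposition 1). The extra PLF therefore cannot be dropped in general.

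## 2 RELATED WORK

Label models for weak supervision descend from the model of Dawid and Skene (1979). The closest result to ours is Theorem 1 of Yu, Ding and Bach (2022), which adapts the use of Kruskal's (1977) theorem by Allman, Matias and Rhodes (2009). We know of no later improvement specific to the PLF model. Other restricted latent class models have been studied (Gu and Xu, 2020; Bowers and Culpepper, 2024), but their restrictions equate response probabilities across classes.

For unrestricted models, algebraic geometry goes well beyond Kruskal's bound. With $n$ binary variables, $k$ classes are generically identifiable if $n>5$ and $kn\le 2^{n-1}$ (Bocci and Chiantini, 2013). This was improved to $k\le\lfloor 2^n/(n+1)\rfloor-1$ for $n\geq 5$ (Casarotti and Mella, 2023). We claim nothing new when all PLFs are binary. Such bounds do not use the structure of the partial labels, which is our subject.

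The idea of spending one extra tensor factor to gain uniqueness appears in Lemma 3.2 of Bocci and Chiantini (2013); see also Ballico et al. (2013). Massarenti and Mella (2024) spend one extra component instead. These results concern a single variety and assume nondefectivity, meaning that some parametrization is already known to be generically finite-to-one. Our Theorem 1 assumes only a count. It applies even when the model without the extra PLF has infinite fibers.

Blomenhofer and Casarotti (2023, 2025) derive nondefectivity from a count with a margin, using a stationarity argument that they trace to Ådlandsvik and to Nenashev. They require the ambient space to be an irreducible representation of a symmetry group, which fails for general PLFs. The proof of Theorem 2 adapts their argument and combines it with the tangential contact method of Chiantini and Ottaviani (2012).

## 3 A COUNTING CRITERION FOR PLFs

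We recall the model (Section 3.1), define the count (Section 3.2), and state our results (Section 3.3).

### 3.1 Label Model

**Setup.** There are $k\ge2$ classes, forming a set $\mathcal Y$, and $n\geq1$ PLFs $G=(G_1,\dots,G_n)$. The PLF $G_i$ either abstains or outputs a member of a family $T_i$ of nonempty proper subsets of $\mathcal Y$. Write $d_i=|T_i|$ and $N_{iy}=\{t\in T_i:y\in t\}$. Following Yu, Ding and Bach (2022), we require $\emptyset\ne N_{iy}\ne T_i$. A PLF is *binary* if $d_i=2$.

**Joint Distribution.** The true class is $y$ with unknown probability $\pi_y$, and the PLFs are independent given the class. The PLF $G_i$ votes with probability $\beta_i$. On class $y$, its vote is uniform on $N_{iy}$ with probability $\alpha_{iy}$, and otherwise uniform on $T_i\setminus N_{iy}$.

Let $u_i$ be the uniform distribution on $T_i$, and let $v_{iy}=\mathbf 1_{N_{iy}}-|N_{iy}|u_i$ be the centered indicator of $N_{iy}$. The distribution of a vote on class $y$ is
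$$m_{iy}=u_i+\theta_{iy}v_{iy},$$
where $\theta_{iy}$ is a nonconstant affine function of $\alpha_{iy}$. Given that no PLF abstains, the votes have distribution
$$\Phi(\pi,\theta)=\sum_{y}p_y,\qquad p_y=\pi_y\,m_{1y}\otimes\cdots\otimes m_{ny}. \tag{1}$$
When all $\beta_i>0$, knowing the observed distribution $P(G)$ is equivalent to knowing $\beta$ and $\Phi$.

**Label Swapping.** Call classes $y$ and $z$ *twins* if, for every $i$, the sets $N_{iy}$ and $N_{iz}$ are equal or complementary. Equivalently, $v_{iy}$ and $v_{iz}$ are parallel for every $i$. Twins can exchange their weights and vote distributions without changing $P(G)$.

We call $G$ **identifying** if, for almost every $(\pi,\alpha,\beta)$, all parameter values with the same $P(G)$ arise by permuting twins in this way. This implies generic identifiability up to label swapping. If no two classes are twins, the class names are determined as well.

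### 3.2 The Counting Condition

The tensor (1) is equivalent to its list of moments
$$\sum_y\pi_y\prod_{i\in S}\theta_{iy}\;\bigotimes_{i\in S}v_{iy},\qquad S\subseteq[n]=\{1,\dots,n\}.$$
Each class has $n+1$ directions in which its parameters can move. Direction $(y,0)$ changes only $\pi_y$. For $j\ge1$, direction $(y,j)$ changes $\pi_y$ and $\theta_{jy}$ while preserving their product. Thus direction $(y,j)$ can affect the moment indexed by $S$ only if $j\notin S$.

For a set of directions $C\subseteq\mathcal Y\times\{0,\dots,n\}$, the number of moment coordinates available to detect them is
$$D(C)=\sum_{S\subseteq[n]}\operatorname{rank}\Big\{\bigotimes_{i\in S}v_{iy}\;:\;(y,j)\in C,\ j\notin S\Big\}.$$
An empty tensor product is the scalar $1$. We say that $G$ **passes the count** if
$$|C|\le D(C)\quad\text{for every }C. \tag{2}$$
This depends only on $T_1,\dots,T_n$. Although (2) lists exponentially many inequalities, it can be tested with one random determinant of order $k(n+1)$ (Appendix D).

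### 3.3 Identifiability

**Theorem 1.** *Let $G$ be any collection of PLFs.*

*(a) If $G$ fails the count, then almost every parameter value shares its distribution $P(G)$ with infinitely many others.*

*(b) If $G$ passes the count, then adding any one PLF to $G$ gives an identifying collection.*

Appendix B contains the proof. The added PLF may be binary, and it need not separate any prescribed pair of classes. Because of (a), no sufficient condition can improve on (b) by more than one PLF.

**Corollary 1.** *Given any infinite sequence of PLFs on $\mathcal Y$, let $n_0$ be the length of its shortest prefix that passes the count. Every prefix shorter than $n_0$ is not identifying, and every prefix longer than $n_0$ is identifying. Moreover, $n_0\le\min\{n:k(n+1)\le2^n\}$.*

One PLF can still change the number of identifiable classes by a constant factor or more. The next theorem removes this loss for codomains of moderate size.

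**Theorem 2.** *Let $\gamma=\prod_{i=1}^n(1-1/d_i)$. If $|C|\le(1-8n^2\gamma)D(C)$ for every $C$, then $G$ is identifying.*

If all $d_i\le d$, the relative gap between this sufficient condition and the necessary condition (2) is at most $8n^2e^{-n/d}$. It tends to zero even when $d$ grows like $n/(3\ln n)$. Some restriction on the codomains is unavoidable.

**Proposition 1.** *For every $n\ge5$ there is a collection of $n$ PLFs with $D(C)\ge (n/5)|C|$ for every $C$, for which almost every parameter value shares its distribution with infinitely many others.*

The tripartition condition sometimes holds at the one prefix that Corollary 1 leaves open, for example with two classes and three binary PLFs. To cover those cases too, we record a routine extension of it.

**Proposition 2.** *Suppose $G$ splits into three nonempty groups, two of which each satisfy (2) for all $C\subseteq\mathcal Y\times\{0\}$. Then $G$ is identifying. The tripartition condition implies this hypothesis.*

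Propositions 1 and 2 show that both outcomes occur at length $n_0$.

## 4 EXAMPLES

**Example 1.** Take 50 classes. Since $50\cdot10\le2^9$, any ten PLFs are identifying, and eight binary PLFs never are. With binary PLFs, the tripartition condition needs at least thirteen well-chosen ones. This uses nothing about the codomains and matches the bound of Bocci and Chiantini (2013).

**Example 2.** Let $\mathcal Y=\mathbb Z_4^{11}$, so $k=2^{22}$. Take eleven PLFs whose outputs are the level sets of the eleven coordinates, together with $h$ arbitrary binary PLFs.

Translations of $\mathcal Y$ preserve $D$, because all the vectors $v_{iy}$ of a binary PLF are parallel. By Lemma 4 in Appendix D, it suffices to check the sets $C=\mathcal Y\times J$. For these,
$$D(C)=k2^h\ \text{ if }0\in J,\qquad D(C)=k2^h\Big(1-\prod_{j\in J}(1-1/d_j)\Big)\ \text{ otherwise.}$$
For $h=3$ the count fails, since $15k>8k$. For $h=4$ it passes, since $n+1=16$ and $16(1-(3/4)^r)\ge r$ for $0\le r\le15$ by concavity. Hence $h=5$ is identifying. There are no twins, so no label swapping remains.

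The tripartition condition requires two groups with at least $k$ output patterns each, and one more PLF. This forces $k2^h\ge2k^2$, or $h\ge23$. At $h=5$, the unrestricted latent class model for the votes has $39k-1$ parameters and only $32k-1$ free probabilities. No generic identifiability theorem for that model can cover this case.

## 5 CONCLUSION

A single counting condition locates the identifiability threshold of the noisy partial label model to within one labeler, for all codomains. It is asymptotically exact for codomains of moderate size. A user can test it before collecting any votes. If the test fails, the accuracies cannot generically be recovered. If it succeeds, one more conditionally independent labeler of any kind is enough.

## A LIMITATIONS

We do not give an exact criterion for the prefix of length $n_0$. The class balance is treated as unknown, and fewer PLFs may suffice when it is known. Our results concern generic parameters and exact distributions, and they give no sample complexity bound. They also rely on the conditional independence and uniform error assumptions of the model.

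## B PROOF OF THEOREM 1

For part (b), we compare two parameter values with the same distribution and perturb one class of the first. The extra PLF lets us cancel that class, which leaves a linear relation among the parameter directions of the second. A symmetry of the model shows that, unless the two values differ by a relabeling, these relations violate (2).

**Background.** Rado's (1942) theorem says that finite sets of vectors $B_1,\dots,B_r$ have linearly independent representatives if and only if every $s$ of the sets together span dimension at least $s$.

We allow complex parameters. A *general* point of an irreducible variety is a point outside a suitable proper subvariety, and a map is *dominant* if its image is dense. We use the constant rank theorem and two standard facts. A dominant morphism of irreducible complex varieties has surjective differential at a general point. The image of a polynomial map has dimension equal to the maximal rank of its differential.

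**Parameter Directions.** Put $\ell_{y,0}=\bigotimes_i m_{iy}$. For $j\geq1$, obtain $\ell_{y,j}$ from $\ell_{y,0}$ by replacing $m_{jy}$ with $u_j$. If all $\theta_{jy}\ne0$, the $n+1$ vectors of class $y$ are independent, and
$$\frac{\partial p_y}{\partial\pi_y}=\ell_{y,0},\qquad \frac{\partial \ell_{y,0}}{\partial\theta_{jy}}=\frac{\ell_{y,0}-\ell_{y,j}}{\theta_{jy}}. \tag{3}$$
So when $\pi$ and $\theta$ have no zero entries, the image of $d\Phi$ is the span of all the $\ell_{y,j}$.

Let $W_{y,0}=\bigotimes_i\langle u_i,v_{iy}\rangle$, and obtain $W_{y,j}$ by replacing its $j$th factor with $\langle u_j\rangle$. The values of $\ell_{y,j}$ on any nonempty open set of $\theta$ span $W_{y,j}$. Splitting each $\mathbb C^{T_i}$ into $\langle u_i\rangle$ and the vectors with sum zero gives
$$D(C)=\dim\sum_{(y,j)\in C}W_{y,j}. \tag{4}$$
By Rado's theorem, (2) holds for all $C\subseteq\mathcal Y\times\{0\}$ exactly when the $k$ vectors $\ell_{y,0}$ are independent for general $\theta$.

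Call $\theta$ *regular* if it has no zero entries and every subfamily of the $\ell_{y,j}$ attains its maximal rank at $\theta$. The regular points form a dense Zariski open set.

**Lemma 1.** *Let $\theta$ be regular, and let $E$ be spanned by some of the vectors $\ell_{z,l}$ with $z\ne y$.*

*(i) If $\ell_{y,j}\in E$, then $W_{y,j}\subseteq E$.*

*(ii) If $\ell_{y,j}\in E+\langle\ell_{y,0}\rangle$ for all $j$, then $W_{y,0}\subseteq E+\langle\ell_{y,0}\rangle$.*

*Proof.* Vary the parameters of class $y$ in a small ball. The space $E$ stays fixed. Each hypothesis is an equality of ranks, so it persists by regularity. This proves (i).

For (ii), we may assume $\ell_{y,0}\notin E$, since otherwise (i) applies. By (3), every partial derivative of $\ell_{y,0}$ is a multiple of $\ell_{y,0}$ modulo $E$ throughout the ball. The line spanned by $\ell_{y,0}$ modulo $E$ is therefore constant. The values of $\ell_{y,0}$ span $W_{y,0}$, which proves (ii). ∎

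For a polynomial map $\Psi$ on $\mathbb C^a$, let $\mathcal R=\{(\omega,\omega'):\Psi(\omega)=\Psi(\omega')\}$. Call an irreducible component of $\mathcal R$ *full* if both of its projections to $\mathbb C^a$ are dominant.

**Lemma 2.** *Suppose every full component lies in a closed subvariety $\mathcal R_0$ whose first projection has finite fibers. Then, for general $\omega$, every pair $(\omega,\omega')\in\mathcal R$ lies in $\mathcal R_0$.*

*Proof.* Let $r$ be the maximal rank of $d\Psi$. Near a diagonal point where this rank is attained, $\mathcal R$ is a manifold of dimension $2a-r$. The component through that point contains an open piece of the diagonal, so it is full. Thus $2a-r\le\dim\mathcal R_0\le a$, and $r=a$.

Now let $Z$ be any component whose first projection is dominant. The image under $\Psi$ of its second projection is dense in $\Psi(\mathbb C^a)$, which has dimension $a$. Hence $Z$ is full. The first projections of the remaining components miss a general $\omega$. ∎

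**Relabelings.** A pair of parameter values is a *relabeling* if, for some permutation $\sigma$, we have $\pi'_y=\pi_{\sigma(y)}$ and $m'_{iy}=m_{i\sigma(y)}$ for all $i,y$. Relabelings form a closed set with finite fibers, as Lemma 2 requires. If $\theta$ has no zero entries, then $\theta'_{iy}v_{iy}=\theta_{i\sigma(y)}v_{i\sigma(y)}$ forces $y$ and $\sigma(y)$ to be twins.

Consequently, a collection is identifying if a general complex $(\pi,\theta)$ shares its tensor (1) only with relabelings. Indeed, the exceptional set is invariant under scaling $\pi$, so its closure cannot contain the hyperplane $\sum_y\pi_y=1$. It therefore meets the real parameter space in a null set.

*Proof of Theorem 1(a).* If (2) fails, then (4) shows that the $\ell_{y,j}$ are dependent for every $\theta$. Take an interior parameter value with $\theta$ regular. Near it, $d\Phi$ has constant rank less than $k(n+1)$, so the fiber of $\Phi$ contains a real curve through it. The entries of $\Phi$ sum to $\sum_y\pi_y$, so this curve consists of valid parameters near the chosen point. ∎

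*Proof of Theorem 1(b).* Let $G_*$ be the added PLF.

**Step 1: reduction to two tensors.** Choose a linear functional $f_*$ with $f_*(u_*)=0$ and $f_*(v_{*y})\ne0$ for every $y$. Then $s_y=f_*(m_{*y})$ is a nonzero multiple of $\theta_{*y}$. Contract the observed tensor $\sum_yp_y\otimes m_{*y}$ with the sum functional and with $f_*$. This gives
$$\Psi(\omega)=\Big(\sum_yp_y,\ \sum_ys_yp_y\Big),\qquad\omega=(\pi,\theta,s).$$

We will show that every full component $Z$ for $\Psi$ consists of relabelings that also satisfy $s'_y=s_{\sigma(y)}$. This suffices. By Lemma 2, any competitor to a general parameter value then has $p'_y=p_{\sigma(y)}$. The $p_y$ are independent, so equality of the observed tensors gives $m'_{*y}=m_{*\sigma(y)}$ as well.

Fix a general point $(\omega,\omega')$ of $Z$, and mark quantities computed from $\omega'$ with primes. Since $Z$ is full, we may assume the following.

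- The point is smooth on $Z$ and lies on no other component. Its tangent space $\Delta$ projects onto the space of all variations of $\omega$.
- Both $\theta$ and $\theta'$ are regular, and $\pi$ and $\pi'$ have no zero entries. The $s_y$ are distinct, and so are the $s'_y$.
- Any equation $s'_y=s_z$ or $m'_{jy}=m_{jz}$ that holds at this point holds on all of $Z$.

Call $y$ *matched* if $s'_y=s_{\sigma(y)}$ for some class $\sigma(y)$. This defines an injective map $\sigma$ on the matched classes.

**Step 2: cancelling one class.** For a class $z$, let $\Delta_z\subseteq\Delta$ consist of the tangent vectors $\delta$ whose variation of $\omega$ changes only $\pi_z,\theta_{1z},\dots,\theta_{nz}$. In particular $\delta s=0$. For $\delta\in\Delta_z$, differentiating $\Psi(\omega)=\Psi(\omega')$ gives
$$\delta p_z=\sum_y\delta p'_y,\qquad s_z\,\delta p_z=\sum_y\big(s'_y\,\delta p'_y+(\delta s'_y)\,p'_y\big).$$
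Subtracting $s_z$ times the first equation from the second yields
$$\sum_yh_y(z,\delta)=0,\qquad h_y(z,\delta)=(s'_y-s_z)\,\delta p'_y+(\delta s'_y)\,p'_y. \tag{5}$$
By (3), $h_y(z,\delta)$ is a combination of $\ell'_{y,0},\dots,\ell'_{y,n}$. Let $H_y$ be the span of the $h_y(z,\delta)$ over all $z$ and all $\delta\in\Delta_z$.

Define $C$ to contain $(y,j)$ if $y$ is unmatched, or if $\ell'_{y,j}$ has a nonzero coefficient in some element of $H_y$. Let $E$ be the span of the $\ell'_{y,j}$ with $(y,j)\in C$. Let $E_{-y}$ be the same span with class $y$ omitted. By (5),
$$H_y\subseteq E_{-y}. \tag{6}$$

**Step 3: a symmetry.** Fix $j\in[n]$ and a linear functional $f$ on $\mathbb C^{T_j}$. Apply the map $w\mapsto w+\varepsilon f(w)u_j$ to the $j$th tensor factor. Its effect on $p_y$ is to multiply $\pi_y$ by $1+\varepsilon f(m_{jy})$ and to divide $\theta_{jy}$ by the same number.

Doing this to both $\omega$ and $\omega'$, with $s$ and $s'$ fixed, preserves $\Psi(\omega)=\Psi(\omega')$. For small $\varepsilon$ we obtain a curve in $Z$. Its tangent vector $\delta^f$ satisfies
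$$\delta^fp'_y=\pi'_y\,f(m'_{jy})\,\ell'_{y,j}. \tag{7}$$

We can write
$$\delta^f=\sum_z\delta_z,\qquad\delta_z\in\Delta_z. \tag{8}$$
To do so, split the variation of $\omega$ by class and lift each part to $\Delta$. The remainder does not vary $\omega$, so it can be added to any one $\delta_z$. If $f(m_{jw})=0$ for a particular class $w$, that class does not move. Since $k\geq2$, we may then take $\delta_w=0$.

**Step 4: $W_{y,j}\subseteq E$ for every $(y,j)\in C$.** First let $y$ be unmatched. Then $s'_y-s_z\ne0$ for every $z$, so (5) gives $\delta p'_y\in H_y+\langle\ell'_{y,0}\rangle$ for every $\delta\in\Delta_z$. Taking $f(m'_{jy})=1$ in (7) and (8), we get
$$\ell'_{y,j}\in H_y+\langle\ell'_{y,0}\rangle\qquad\text{for all }j\in[n]. \tag{9}$$
By (6) and Lemma 1(ii), $E$ contains $W_{y,0}$, and hence every $W_{y,j}$.

Now let $y$ be matched. Put $w=\sigma(y)$ and $J_y=\{j\in[n]:m'_{jy}\ne m_{jw}\}$. Since $s'_y=s_w$ on $Z$, every $\delta\in\Delta_z$ has $\delta s'_y=0$, and so
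$$h_y(z,\delta)=(s_w-s_z)\,\delta p'_y.$$
For $j\in J_y$, the vectors $m'_{jy}$ and $m_{jw}$ are distinct and both sum to one, so they are independent. Choose $f$ with $f(m_{jw})=0$ and $f(m'_{jy})=1$, and take $\delta_w=0$ in (8). Because $s_w\neq s_z$ for $z\neq w$, equation (7) gives
$$\ell'_{y,j}\in H_y\qquad\text{for all }j\in J_y. \tag{10}$$

For $j\in[n]\setminus J_y$, the identity $m'_{jy}=m_{jw}$ holds on $Z$. Hence $\delta\theta'_{jy}=0$ for $\delta\in\Delta_z$ with $z\ne w$. Also $h_y(w,\delta)=0$. By (3), $H_y$ therefore lies in the span of the $\ell'_{y,j}$ with $j\in J_y\cup\{0\}$.

Together with (10), this shows that $H_y$ is spanned by the $\ell'_{y,j}$ with $j\in J_y$, possibly together with $\ell'_{y,0}$. So $\ell'_{y,j}\in H_y$ whenever $(y,j)\in C$. By (6) and Lemma 1(i), $W_{y,j}\subseteq E$.

**Step 5: applying the count.** By (2), (4) and Step 4,
$$|C|\le D(C)\le\dim E.$$
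The $|C|$ vectors that span $E$ are therefore independent. Every relation (5) is then trivial, so $H_y=0$ for all $y$.

Now (9) shows that no class is unmatched, and (10) shows that every $J_y$ is empty. Thus $\sigma$ is a permutation and $m'_{jy}=m_{j\sigma(y)}$ for all $j,y$. Finally, $\sum_yp_y=\sum_yp'_y$ and the independence of the $\ell_{y,0}$ give $\pi'_y=\pi_{\sigma(y)}$. A general point of $Z$ is thus a relabeling with $s'_y=s_{\sigma(y)}$. Such pairs form a closed set, so it contains $Z$. ∎

## C PROOF OF THEOREM 2

We first bound the space associated with a minimal linear dependence among derivatives of the components. The margin in Theorem 2 then excludes such dependences, even with some second derivatives included. This gives uniqueness.

**Background.** Use the coordinates $x_{iy}=1/\theta_{iy}$. For $F\subseteq[n]$ and any $x\in\mathbb C^{nk}$, let $e_{y,F}(x)$ be the product tensor with factor $u_i$ for $i\in F$ and factor $v_{iy}+x_{iy}u_i$ for $i\notin F$. For fixed $y$, these $2^n$ vectors are independent. For $i\notin F$ we have $\partial e_{y,F}/\partial x_{iy}=e_{y,F\cup\{i\}}$.

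Let $W_{y,F}$ be the span of all values of $e_{y,F}$. Up to nonzero scalars, $e_{y,\emptyset}=\ell_{y,0}$ and $e_{y,\{j\}}=\ell_{y,j}$, and we identify the corresponding indices.

Let $\Gamma$ be the connected group of maps that act on each factor $i$ by $w\mapsto w+f_i(w)u_i$, where $f_i$ is linear and $\lambda_i=1+f_i(u_i)\ne0$. For $g\in\Gamma$,
$$g\,e_{y,F}(x)=\Big(\prod_{i\in F}\lambda_i\Big)e_{y,F}(gx),\qquad(gx)_{iy}=\lambda_ix_{iy}+f_i(v_{iy}). \tag{11}$$
The group acts transitively on the block $x_{\cdot y}\in\mathbb C^n$ of any one class.

**Lemma 3.** *Let $B$ be a set of pairs $(y,F)$, with at most $t$ pairs per class, whose vectors $e_{y,F}(x)$ are minimally dependent for general $x$. Let $R$ be their span at $x=0$. Then*
$$\dim\sum_{(y,F)\in B}W_{y,F}<|B|+(t-1)\dim R.$$

*Proof.* Let $E(x)$ be the span of these vectors at $x$. For $b=(x,g_1,\dots,g_a)\in\mathbb C^{nk}\times\Gamma^a$, put
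$$E_a(b)=E(x)+g_1R+\dots+g_aR.$$
Then $gE_a(b)=E_a(gb)$. Fix a class $y$ occurring in $B$. Let $K$ be the space with basis $\{e_{y,F}(0):(y,F)\in B\}$. Put $U_a(b)=K\cap E_a(b)$, and let $c_a$ be its dimension for general $b$.

The set of $x$ at which $B$ is minimally dependent is open and $\Gamma$-invariant. By transitivity it contains a point with $x_{\cdot y}=0$, and hence a general such point. The dependence there shows that, for general $b$, the space $U_a(b)$ contains a vector whose coordinates in $K$ are all nonzero.

Suppose $c_{a+1}=c_a$. For general $(b,g)$ we then have $U_a(b)=U_{a+1}(b,g)$. Form $\tilde b$ from $b$ by replacing one $g_l$ with $g$, or by replacing one block $x_{\cdot z}$ with $(g0)_{\cdot z}$. Then $\tilde b$ is general and $E_a(\tilde b)\subseteq E_{a+1}(b,g)$. Comparing dimensions gives $U_a(\tilde b)=U_a(b)$.

The replacement is general given $b$, so the rational map $b\mapsto U_a(b)$ does not depend on any one block. It is therefore a constant subspace $U$. The elements of $\Gamma$ with all $f_i(v_{iy})=0$ preserve $K$, and so they preserve $U$. By (11), a general such element is diagonal on $K$ with distinct eigenvalues. Thus $U$ is spanned by basis vectors. It contains a vector with no zero coordinate, so $U=K$.

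It follows that $c_a$ starts at $1$ or more and increases strictly until it equals $\dim K\le t$. Hence $K\subseteq E_{t-1}(b)$ for general $b$. By equivariance, the same holds for any fixed translate $gK$. Finitely many translates, taken over all classes $y$, span $\sum_BW_{y,F}$. Finally, $\dim E_{t-1}(b)\le|B|-1+(t-1)\dim R$. ∎

*Proof of Theorem 2.* The hypothesis forces $8n^2\gamma<1$, so $n\ge2$.

**Step 1: independence.** Fix $y$ and $j\in[n]$. We claim that for general $x$ the family
$$\{e_{z,F}:z\in\mathcal Y,\ |F|\le1\}\ \cup\ \{e_{y,\{i,j\}}:i\ne j\} \tag{12}$$
is independent. Otherwise, take a subfamily $B$ that is minimally dependent for general $x$. It has at most $2n$ members per class. Let $C$ be its part with $|F|\le1$. This part is nonempty, since the vectors of one class are independent.

Write $r_S(A)$ for the rank of $\{\bigotimes_{i\in S}v_{iz}:z\in A\}$. The $v_{iz}$ lie in a space of dimension $d_i-1$, so $r_{S\cup\{i\}}(A)\le(d_i-1)r_S(A)$. For $0\le l\le n$, put $A_l=\{z:(z,l)\in C\}$ and $\rho_l=r_{[n]\setminus\{l\}}(A_l)$. Then
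$$D(C)\ge\sum_{S\not\ni l}r_S(A_l)\ge\rho_l\prod_{i\ne l}\frac{d_i}{d_i-1}\ge\frac{\rho_l}{2\gamma}.$$

Set $\eta=2\gamma D(C)$. Every $\rho_l$ is at most $\eta$, and some $\rho_l$ is positive, so $\eta\ge1$. Therefore $\dim R\le\sum_l\rho_l+n-1\le2n\eta$ and $|B|\le|C|+n\eta$. Lemma 3 gives
$$D(C)<|C|+n\eta+(2n-1)2n\eta\le|C|+8n^2\gamma D(C),$$
contrary to the hypothesis.

**Step 2: uniqueness.** Let $Z$ be a full component for the map $\Phi$. Near a general point of $Z$, both projections are submersions, so we can choose $(\pi',\theta')$ as an analytic function of $(\pi,\theta)$. Differentiating $\Phi(\pi,\theta)=\Phi(\pi',\theta')$ shows that the spans of the $\ell_{y,j}$ and of the $\ell'_{y,j}$ are the same space $E$.

Vary $\pi$ with $\theta$ fixed. The space $E$ stays fixed and contains $e_{y,\{j\}}(x')$. It therefore contains the derivative
$$\sum_{i\ne j}(\delta x'_{iy})\,e_{y,\{i,j\}}(x').$$
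The independence of (12) at $x'$ gives $\delta x'_{iy}=0$ for $i\ne j$. Since $y$ and $j$ are arbitrary and $n\ge2$, $\theta'$ stays fixed too. Differentiating in $\pi_z$ now gives $\ell_{z,0}=\sum_yc_y\ell'_{y,0}$ for some scalars $c_y$.

The tensors $\bigotimes_{i\ge2}m'_{iy}$ are independent, because the $\ell'_{y,1}$ are. Contracting with dual functionals shows that each $c_ym'_{1y}$ is a multiple of $m_{1z}$. For general $\theta'$, no two of the $m'_{1y}$ are parallel, so exactly one $c_y$ is nonzero. Both tensors sum to one, so $\ell_{z,0}=\ell'_{y,0}$.

Since the $\ell_{z,0}$ are independent, this matching is a bijection and the weights agree. Thus $Z$ consists of relabelings, and Lemma 2 completes the proof. ∎

## D REMAINING PROOFS

**Testing the Count.** By (4) and Rado's theorem, (2) holds exactly when the $\ell_{y,j}$ can be made independent by evaluating each at its own value of $\theta$. Real values suffice, so this says that their Gram determinant is a nonzero polynomial. Its degree is at most $2nk(n+1)$, and each Gram entry is a product of $n$ inner products. Evaluating the determinant at random integers gives a polynomial-time test with one-sided error, by the Schwartz–Zippel lemma.

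*Proof of Corollary 1.* Suppose $k(n+1)\le2^n$. If $C$ contains some $(y,0)$, every $S$ contributes to $D(C)$, so $D(C)\ge2^n\ge|C|$. Otherwise, let $r\le n$ be the number of indices $j$ occurring in $C$. Then
$$D(C)\ge2^n(1-2^{-r})\ge\frac{2^nr}{r+1}\ge kr\ge|C|.$$
This proves the bound on $n_0$.

Shorter prefixes are not identifying, by Theorem 1(a). If a prefix passes the count, the next one is identifying by (b), and so it passes the count by (a). Induction covers all longer prefixes. ∎

**Lemma 4.** *Let a group of permutations of $\mathcal Y\times\{0,\dots,n\}$ preserve $D$, and let $c>0$. If $D(C)\ge c|C|$ for all invariant sets $C$, then this holds for all $C$.*

*Proof.* By (4), the function $D(C)-c|C|$ is submodular. The union of its minimizers is therefore a minimizer, and this union is invariant. ∎

*Proof of Proposition 1.* The construction builds in the classical nonuniqueness of writing a quadratic form as a sum of two squares.

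Let $q=\binom n3$, and choose $M>2^n$ with $(1-1/M)^q\ge4/5$. A class is a pair $(w,c)$, where $c\in\{1,2\}$ and $w\in\mathbb Z_M^q$ has one coordinate $w_\tau$ for each three-element set $\tau\subseteq[n]$. Let $T_i$ consist of the level sets of the map $(w,c)\mapsto(w_\tau)_{\tau\ni i}$.

We first verify the margin. Translations of $w$, the exchange of the two values of $c$, and permutations of $[n]$ all preserve $D$. By Lemma 4 we need only consider nonempty unions of $\mathcal Y\times\{0\}$ and $\mathcal Y\times[n]$. For these sets, every proper $S\subset[n]$ contributes $r_S(\mathcal Y)$ to $D(C)$. This rank is the dimension of the span of the functions $\prod_{i\in S}\phi_i$, where $\phi_i$ is a mean-zero function of $(w_\tau)_{\tau\ni i}$.

If $|S|\ge n-2$, every triple meets $S$. Assign each triple to one of its members in $S$, giving $\{i,i+1,i+2\}$ (mod $n$) to $i$ for each $i\in S$. This writes every character of $\mathbb Z_M^q$ that is nontrivial in all coordinates as a product of the required form. Hence $r_S(\mathcal Y)\ge(M-1)^q$. There are $n(n+1)/2$ sets of size $n-1$ or $n-2$, and $|C|\le2(n+1)M^q$. So
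$$\frac{D(C)}{|C|}\ge\frac n4\Big(1-\frac1M\Big)^q\ge\frac n5.$$

Next we show that the $\ell_{y,j}$ are dependent. For each $w$, put $y=(w,1)$ and $z=(w,2)$, so that $v_{iy}=v_{iz}$ for all $i$. Define
$$t_w=\Big[2e_{y,\emptyset}+\sum_i(x_{iz}-x_{iy})e_{y,\{i\}}\Big]-\Big[2e_{z,\emptyset}+\sum_i(x_{iy}-x_{iz})e_{z,\{i\}}\Big].$$
Expand both brackets in the basis $e_{y,F}(0)$. At $F=\emptyset$, $\{i\}$ and $\{i,j\}$, each bracket has the coefficients
$$2,\qquad x_{iy}+x_{iz},\qquad x_{iy}x_{jz}+x_{iz}x_{jy}.$$
Thus $t_w$ involves only sets with $|F|\ge3$.

For such $F$, the vector $e_{y,F}(0)$ does not depend on $w_\tau$ when $\tau\subseteq F$. It therefore takes at most $M^{q-1}$ values as $y$ varies. The $M^q$ vectors $t_w$ lie in a space of dimension at most $2^nM^{q-1}<M^q$, so they are dependent. They are nontrivial combinations supported on disjoint pairs of classes. Hence the $\ell_{y,j}$ are dependent at every regular $\theta$, and the argument for Theorem 1(a) applies. ∎

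*Proof of Proposition 2.* We use the following case of Kruskal's (1977) theorem. Suppose $a_1,\dots,a_k$ are independent, $b_1,\dots,b_k$ are independent, and $c_1,\dots,c_k$ are pairwise independent. Then the summands of $\sum_ya_y\otimes b_y\otimes c_y$ are unique, up to order, among decompositions with at most $k$ rank-one terms.

Group the factors of (1) according to the partition. By Rado's theorem, the class distributions in each of the first two groups are generically independent. Those in the third group are generically distinct and sum to one, so they are pairwise independent. Every competitor is therefore a relabeling, and $G$ is identifying.

Finally, suppose a group singles out every class, as in the tripartition condition. As Yu, Ding and Bach (2022) observe, at $\alpha=1$ each class then has an output pattern that no other class produces. The class distributions of the group are independent there, so (4) gives (2) for all $C\subseteq\mathcal Y\times\{0\}$. ∎
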